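# A Counting Proof of Spectrally-Normalized Bounds for Adversarially Robust Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep network that resists adversarial attacks on its training set may fail to resist them on new data. Xiao, Sun and Luo (2023) bounded this gap by the spectral complexity of the network, using a PAC-Bayesian argument. We give a short counting proof of their theorem. A greedy procedure encodes each network as a word over one fixed finite alphabet, and Hoeffding's inequality is applied once per word. The resulting bound has explicit constants, holds for all margins at once, and contains no logarithm of the depth, width or sample size. A short additional argument covers inputs of dimension larger than the width, a case that the original proof does not treat.

## 1 Introduction

Small changes to an input can reverse the prediction of a deep network. Adversarial training largely repairs this on the training set, but much of the robustness is lost at test time (Madry et al., 2018). It is therefore natural to ask which properties of the weights control the robust generalization gap.

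Xiao, Sun and Luo (2023) showed that the standard bound of Neyshabur et al. (2018) survives an attack of radius $\epsilon$, with the input radius $B$ replaced by $B+\epsilon$. For a network with layers $W_1,\dots,W_d$, both bounds involve the *spectral complexity*

$$\Phi(f_{\mathbf w})=\prod_{i=1}^d\|W_i\|_2^2\,\sum_{i=1}^d\frac{\|W_i\|_F^2}{\|W_i\|_2^2}.$$

Their proof adds Gaussian noise to the weights. It uses the PAC-Bayes theorem, a truncated posterior with a KL estimate, a tail bound for random matrices, a grid of prior variances, and a perturbation bound for a robust margin operator. We show that none of these is needed.

**Theorem (Informal).** *With high probability over $m$ samples, every ReLU network of depth $d$ and width $h$ satisfies, at every margin $\gamma$,*

$$\text{robust generalization gap}\le\mathcal O\Big(\sqrt{(B+\epsilon)^2d^2h\,\Phi(f_{\mathbf w})/(\gamma^2m)}\Big).$$

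**Technical Proof.** We scale the layers up until a constant error in spectral norm is harmless. We then round each layer by repeatedly subtracting rank-one matrices taken from a fixed finite set. The list of subtracted matrices is a word, and its length is controlled by $\Phi(f_{\mathbf w})$. To each word we attach one event: *some* network near the word errs under *some* attack. This event lies between the two error events that the theorem compares, so a union bound over words finishes the proof.

Our contributions are the following.

1. We prove the robust bound with Hoeffding's inequality as the only quoted result, throughout the range covered by the original proof.
2. We obtain a slightly stronger statement, without the logarithms in $d$, $h$ and $m$.
3. We extend the argument to arbitrary input dimension and, separately, to general attacks.

## 2 Related Work

**PAC-Bayes Analysis.** The theorem is due to Xiao, Sun and Luo (2023), building on Neyshabur et al. (2018). We keep two elementary ideas from the latter paper: rescaling the layers, and a layer-by-layer perturbation estimate, which we reprove as Lemma 4. Recent work uses anisotropic Gaussian posteriors (Yi et al., 2026) or treats robust graph networks (Liang et al., 2026), still through the PAC-Bayes theorem. Yi et al. also avoid the step that produces the factor $\ln(dh)$ in the standard setting.

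**Compression.** The closest earlier proof is that of Arora et al. (2018, Section 2.2), who recover the standard bound up to logarithms by truncating singular values. Their low-rank factors are real, so a complete count also requires discretizing them and accounting for the ranks and scales. Our greedy step compresses and discretizes at once, and the word length is the only index. Balda et al. (2019) apply sparsity-based compression to $\ell_\infty$ attacks. Shamir (2026) uses randomized compression to obtain a width-free standard bound at a slower rate. Our union bound over words is the classical Occam argument (Blumer et al., 1987).

**Covering Number.** Wei and Ma (2019) obtain robust bounds from spectral-norm covers, with extra logarithmic factors. Their all-layer margin lets the adversary act inside the network, as our events do. Xiao et al. (2024) combine uniform covers, Maurey sparsification and Dudley's integral to obtain a bound in entrywise $\ell_1$ norms. Enclosing a family of error sets in one fixed set is the bracketing idea of empirical process theory.

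**Greedy Approximation.** Lemma 3 is the energy-decrement argument of Frieze and Kannan (1999), with cut matrices replaced by products of net points and with a fixed step size, as in the perceptron. The covering estimate it implies is known up to constants, from the dual Sudakov inequality (Pajor and Tomczak-Jaegermann, 1986) or from Hinrichs et al. (2017). Our contribution is to combine these devices into a short, complete proof.

## 3 Preliminaries

### 3.1 Notations

The training set consists of $m$ independent samples from a distribution $\mathbb P$ on $\{x\in\mathbb R^n:\|x\|\le B\}\times[k]$, where $k\ge2$. Its empirical distribution is $\widehat{\mathbb P}$. Vector norms are Euclidean, and $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. We put $\rho=B+\epsilon$.

**Neural Networks.** Let $\phi$ be the ReLU, and let $\mathbf w=(W_1,\dots,W_d)$, where each $W_i$ has at most $h$ rows. Write

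$$f_{\mathbf w}(x)=g_{\mathbf w}(W_1x),\qquad g_{\mathbf w}(a)=W_d\,\phi(\cdots W_2\,\phi(a)),$$

with $g_{\mathbf w}(a)=a$ if $d=1$. If some layer is zero, set $\Phi(f_{\mathbf w})=0$.

### 3.2 Robust Margin Loss

The margin of a score vector $a$ is $M(a,y)=a_y-\max_{j\in[k]\setminus\{y\}}a_j$. It is positively homogeneous and $2$-Lipschitz in $a$. Define

$$\operatorname{Err}_\gamma(\mathbf w)=\{(x,y): M(f_{\mathbf w}(x+z),y)\le\gamma\ \text{ for some }\|z\|\le\epsilon\}.$$

The expected and empirical robust margin losses are

$$R_\gamma(f_{\mathbf w})=\mathbb P(\operatorname{Err}_\gamma(\mathbf w)),\qquad \widehat R_\gamma(f_{\mathbf w})=\widehat{\mathbb P}(\operatorname{Err}_\gamma(\mathbf w)).$$

It would suffice to assume $\|x\|\le B$ only for the observed training inputs. Replacing every larger input by $0$ leaves such a training set unchanged, and it can only increase $R_0$ because $f_{\mathbf w}(0)=0$.

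## 4 Robust Generalization Bound

**Theorem 1 (Main Result).** *Fix $B>0$, $\epsilon\ge0$, $d$, $h$ and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $\mathbf w$ and all $\gamma>0$,*

$$R_0(f_{\mathbf w})-\widehat R_\gamma(f_{\mathbf w})\le c\,\sqrt{\frac{520\,(B+\epsilon)^2d^2h\,\Phi(f_{\mathbf w})}{\gamma^2m}+\frac{\ln(1/\delta)}{2m}},$$

*where $c=1$ if $n\le h$, and $c=3/2$ otherwise.*

For comparison, here is the original bound as printed.

**Theorem 2 (Xiao, Sun and Luo, 2023, Theorem 1).** *For fixed $\gamma,\delta>0$, with probability at least $1-\delta$, all $\mathbf w$ satisfy*

$$R_0(f_{\mathbf w})-\widehat R_\gamma(f_{\mathbf w})\le\mathcal O\left(\sqrt{\frac{(B+\epsilon)^2d^2h\ln(dh)\,\Phi(f_{\mathbf w})+\ln\frac{dm}{\delta}}{\gamma^2m}}\right).$$

**Comparison with the Existing Bound.** Since $dh\ge2$, Theorem 1 gives Theorem 2 with an absolute constant when $\gamma\le1$. For every $\gamma$, it gives Theorem 2 with the term $\ln(dm/\delta)$ not divided by $\gamma^2$. This is also the form that the original argument yields; see Lemma 7 of that paper.

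For unbounded $\gamma$ this reading is necessary. Take $d=n=B=1$, $h=k=2$, $\epsilon=1/2$, the constant input $x=1$, a uniform label, and $W_1=(3\gamma,0)^\top$. Then $R_0=1/2$, while $\widehat R_\gamma=0$ with probability $2^{-m}$. For $\gamma=m$ and $\delta=2^{-m-1}$, the printed right-hand side would be $\mathcal O(m^{-1/2})$.

**Remark.** The original proof applies a tail bound for $h\times h$ Gaussian matrices to every layer, including the first, so it implicitly takes $n\le h$. Section 5 is a complete proof in that setting. Section 6 removes the restriction.

## 5 Main Challenge and Proof

Assume $n\le h$ and regard $\mathbb R^n$ as a subspace of $\mathbb R^h$. Pad all layers with zeros to size $h\times h$, and read the scores from the first $k$ output coordinates. This changes neither the norms nor the losses.

### 5.1 Main Challenge

A union bound needs events that are fixed before the sample is drawn. However, both the required rounding precision and the worst attack depend on the learned weights. We remove the first dependence by rescaling the network while keeping the precision fixed. We remove the second by quantifying over weights and attacks together.

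### 5.2 Greedy Rounding of a Layer

Fix a maximal set $N$ of unit vectors in $\mathbb R^h$ with pairwise distances greater than $1/2$. The balls of radius $1/4$ around them are disjoint and lie in a ball of radius $5/4$, so $|N|\le5^h$. By maximality, each unit vector is within $1/2$ of a point of $N$, and so has inner product at least $7/8$ with that point.

Call the matrices $st^\top$ with $s,t\in N$ *atoms*. There are at most $25^h$ of them.

**Lemma 3 (Key Lemma).** *For every $V\in\mathbb R^{h\times h}$ there is a sum $A$ of at most $\|V\|_F^2$ atoms, with repetitions allowed, such that $\|V-A\|_2\le2$.*

*Proof.* Suppose $\|X\|_2>2$, and take a unit vector $r$ with $\|Xr\|>2$. Choose $s\in N$ with $s^\top Xr\ge\frac78\|Xr\|$, so that $\|X^\top s\|>\frac74$. Then choose $t\in N$ with $s^\top Xt\ge\frac78\|X^\top s\|>1$. We get

$$\|X-st^\top\|_F^2=\|X\|_F^2-2s^\top Xt+1<\|X\|_F^2-1.$$

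Start from $X=V$ and subtract such an atom as long as $\|X\|_2>2$. The process stops after at most $\|V\|_F^2$ steps. ∎

### 5.3 Perturbation Bound of the Margin

**Lemma 4.** *Let $q\ge4d$, and let $\mathbf u=(U_i)$ and $\mathbf v=(V_i)$ satisfy $\|V_i\|_2\le q$ and $\|U_i-V_i\|_2\le4$ for $i\ge2$. If $\|a\|\le q\rho$ and $\|b-a\|\le4\rho$, then*

$$|M(g_{\mathbf v}(a),y)-M(g_{\mathbf u}(b),y)|\le16d\rho\,q^{d-1}.$$

*Proof.* Put $a_1=a$, $b_1=b$, $a_i=V_i\phi(a_{i-1})$ and $b_i=U_i\phi(b_{i-1})$. Since $\phi$ is $1$-Lipschitz and $\phi(0)=0$, we have $\|a_i\|\le q^i\rho$ and

$$\|b_i-a_i\|\le(q+4)\|b_{i-1}-a_{i-1}\|+4q^{i-1}\rho.$$

By induction, $\|b_d-a_d\|\le\rho\big((q+4)^d-q^d\big)$. This is at most $\rho q^d(e^{4d/q}-1)\le8d\rho q^{d-1}$, because $4d/q\le1$. Finally, $M$ is $2$-Lipschitz. ∎

### 5.4 Proof of Theorem 1 for $n\le h$

**Step 1: One event per word.** Let the alphabet consist of the atoms and a comma. For a nonempty word $\tau$, let $A_i(\tau)$ be the sum of its atoms that are preceded by exactly $i-1$ commas. Define

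$$C_\tau=\{\mathbf u:\|U_i-A_i(\tau)\|_2\le2\text{ for }i=1,\dots,d\},\qquad E_\tau=\bigcup_{\mathbf u\in C_\tau}\operatorname{Err}_0(\mathbf u).$$

The set $E_\tau$ is closed, because the weights and the attack range over compact sets.

Hoeffding's inequality (Hoeffding, 1963) states that a fixed event $E$ has $\mathbb P(E)>\widehat{\mathbb P}(E)+\eta$ with probability at most $e^{-2m\eta^2}$. Allow failure probability $\delta e^{-4h\ell}$ for each word of length $\ell$. The alphabet has at most $25^h+1\le e^{4h}/2$ letters, so these probabilities sum to at most $\delta\sum_{\ell\ge1}2^{-\ell}=\delta$. Hence, with probability at least $1-\delta$, every word satisfies

$$\mathbb P(E_\tau)\le\widehat{\mathbb P}(E_\tau)+\eta_\tau,\qquad \eta_\tau=\sqrt{\frac{4h|\tau|+\ln(1/\delta)}{2m}}.\tag{1}$$

The rest of the proof is deterministic.

**Step 2: One word per network.** Fix $\mathbf w$ and $\gamma$, and let $L=\prod_i\|W_i\|_2$. All margins are at most $2\rho L$. If $\gamma\ge2\rho L$, then $\widehat R_\gamma=1$ and there is nothing to prove. Otherwise set

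$$q=\frac{16d\rho L}{\gamma}>8d,\qquad V_i=\frac{q\,W_i}{\|W_i\|_2},\qquad T=\sum_i\|V_i\|_F^2=\frac{256\rho^2d^2\Phi(f_{\mathbf w})}{\gamma^2}.$$

By homogeneity, $f_{\mathbf w}=Lq^{-d}f_{\mathbf v}$.

Apply Lemma 3 to each $V_i$ and list the atoms, with a comma between consecutive layers. Append commas until the length is $\lfloor T\rfloor+d$. The resulting word $\tau$ has $\mathbf v\in C_\tau$. Since $T\ge dq^2\ge64d$,

$$T\le|\tau|\le\tfrac{65}{64}T=260\rho^2d^2\Phi(f_{\mathbf w})/\gamma^2.\tag{2}$$

**Step 3: Comparing the events.** We claim that

$$\operatorname{Err}_0(\mathbf w)\subseteq E_\tau\subseteq\operatorname{Err}_\gamma(\mathbf w).\tag{3}$$

The first inclusion holds because $\operatorname{Err}_0(\mathbf w)=\operatorname{Err}_0(\mathbf v)$ and $\mathbf v\in C_\tau$.

For the second, suppose $M(f_{\mathbf u}(x+z),y)\le0$ with $\mathbf u\in C_\tau$ and $\|z\|\le\epsilon$. Both $\mathbf u$ and $\mathbf v$ lie in $C_\tau$, so $\|U_i-V_i\|_2\le4$ for all $i$. Lemma 4, with $a=V_1(x+z)$ and $b=U_1(x+z)$, gives

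$$M(f_{\mathbf w}(x+z),y)\le Lq^{-d}\cdot16d\rho\,q^{d-1}=\gamma.$$

This proves (3). By (1) and (3),

$$R_0(f_{\mathbf w})\le\mathbb P(E_\tau)\le\widehat{\mathbb P}(E_\tau)+\eta_\tau\le\widehat R_\gamma(f_{\mathbf w})+\eta_\tau.$$

Substituting (2) gives the theorem with $c=1$. ∎

## 6 Extension of the Main Result

**Extension to General Attacks.** Section 5 uses only that attacked inputs have norm at most $\rho$. For $n\le h$, the bound therefore holds with $D$ in place of $B+\epsilon$ for any attack sets contained in the ball of radius $D$, provided the events are measurable. For $\ell_p$-bounded inputs and attacks, take $D=\max\{1,n^{1/2-1/p}\}(B+\epsilon)$.

**Extension to Arbitrary Input Dimension.** An $\ell_2$ attack affects the first layer only through its row space, which has dimension at most $h$. We can therefore keep the same words. The clean input enters through a linear map, which we handle with two standard facts. Below, the $\sigma_j$ are independent uniform signs, and the $\xi_j$ are independent and uniform on $\{\pm1\}^h$.

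- *Rademacher bound* (Mohri et al., 2018, Theorem 3.3). Let $\mathcal G$ be a class of $[0,1]$-valued functions, and put $\mathfrak R(\mathcal G)=\mathbb E\sup_{G\in\mathcal G}\frac1m\sum_j\sigma_jG(x_j,y_j)$. With probability at least $1-\delta'$, all $G\in\mathcal G$ satisfy
$$\mathbb EG\le\widehat{\mathbb E}G+2\mathfrak R(\mathcal G)+\sqrt{\ln(1/\delta')/(2m)}.$$
- *Vector contraction* (Maurer, 2016). If $\psi_1,\dots,\psi_m:\mathbb R^h\to\mathbb R$ are $\lambda$-Lipschitz, then for any fixed points $x_j$ and any class of $\mathbb R^h$-valued maps $F$,
$$\mathbb E\sup_F\sum_j\sigma_j\psi_j(F(x_j))\le\sqrt2\,\lambda\,\mathbb E\sup_F\sum_j\langle\xi_j,F(x_j)\rangle.$$

*Proof of Theorem 1 for $n>h$.* Pad $W_1$ to size $h\times n$ and the other layers to size $h\times h$. The sets $C_\tau$ still consist of tuples of $h\times h$ matrices.

**Step 1.** For each word $\tau$ and label $y$, let

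$$Z_{\tau,y}=\{b\in\mathbb R^h: M(g_{\mathbf u}(b+U_1z),y)\le0\text{ for some }\mathbf u\in C_\tau,\ z\in\mathbb R^h,\ \|z\|\le\epsilon\}.$$

This set contains $0$. The function $\psi_\tau(b,y)=\max\{0,\,1-\operatorname{dist}(b,Z_{\tau,y})/(4B)\}$ is $1/(4B)$-Lipschitz in $b$.

Let $\mathcal G_\tau$ consist of the functions $(x,y)\mapsto\psi_\tau(Hx,y)$ with $H\in\mathbb R^{h\times n}$ and $\|H\|_F^2\le|\tau|$. By contraction, Cauchy–Schwarz, and the bound $\mathbb E\|\sum_j\xi_jx_j^\top\|_F^2\le mhB^2$,

$$2\mathfrak R(\mathcal G_\tau)\le\frac{2\sqrt2}{4Bm}\sqrt{|\tau|}\,\sqrt{mhB^2}=\sqrt{\frac{h|\tau|}{2m}}\le\frac{\eta_\tau}{2}.$$

Apply the Rademacher bound with $\delta'=\delta e^{-4h|\tau|}$ and sum over words as before. With probability at least $1-\delta$,

$$\mathbb EG\le\widehat{\mathbb E}G+\tfrac32\eta_\tau\qquad\text{for all }\tau\text{ and all }G\in\mathcal G_\tau.\tag{4}$$

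**Step 2.** Given $\mathbf w$ and $\gamma<2\rho L$, define $q$, $\mathbf v$ and $T$ as in Section 5.4. By the singular value decomposition, $V_1=V_1'Q$, where $V_1'$ is $h\times h$ and $QQ^\top=I_h$. Since $\|V_1'\|_F=\|V_1\|_F$, there is a word $\tau$ satisfying (2) with $(V_1',V_2,\dots,V_d)\in C_\tau$. The function $G(x,y)=\psi_\tau(V_1x,y)$ lies in $\mathcal G_\tau$, because $\|V_1\|_F^2\le T\le|\tau|$.

**Step 3.** Suppose $(x,y)\in\operatorname{Err}_0(\mathbf w)$, with attack $z$. Then $V_1(x+z)=V_1x+V_1'Qz$ and $\|Qz\|\le\epsilon$. Hence $V_1x\in Z_{\tau,y}$ and $G(x,y)=1$.

Next suppose $G(x,y)>0$. Choose $b\in Z_{\tau,y}$ with $\|b-V_1x\|<4B$, together with its witnesses $\mathbf u$ and $z$. The vector $a=V_1(x+Q^\top z)=V_1x+V_1'z$ satisfies

$$\|a\|\le q\rho,\qquad\|(b+U_1z)-a\|\le4B+4\epsilon=4\rho.$$

Lemma 4 gives $M(f_{\mathbf w}(x+Q^\top z),y)\le\gamma$. Since $\|Q^\top z\|\le\epsilon$, we have $(x,y)\in\operatorname{Err}_\gamma(\mathbf w)$.

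Thus $\mathbf 1_{\operatorname{Err}_0(\mathbf w)}\le G\le\mathbf 1_{\operatorname{Err}_\gamma(\mathbf w)}$. Now (4) and (2) give the theorem with $c=3/2$. ∎

## 7 Conclusion

**Limitation.** The bound still contains the width and the product of the spectral norms, so it remains numerically vacuous for typical trained networks. The argument for $n>h$ uses the rotation invariance of the $\ell_2$ attack.

The spectrally-normalized robust bound follows from greedy rounding and a union bound. In this proof, the margin-normalized spectral complexity measures the length of a description of the network, and the attack enters only through the norm of the attacked input.

## References

- S. Arora, R. Ge, B. Neyshabur and Y. Zhang. Stronger generalization bounds for deep nets via a compression approach. *ICML*, 2018.
- E. R. Balda, A. Behboodi, N. Koep and R. Mathar. Adversarial risk bounds for neural networks through sparsity based compression. arXiv:1906.00698, 2019.
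- A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Occam's razor. *Information Processing Letters* 24, 1987.
- A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.
- A. Hinrichs, J. Prochno and J. Vybíral. Entropy numbers of embeddings of Schatten classes. *Journal of Functional Analysis* 273, 2017.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58, 1963.
- Z. Liang, X. Yi, Q. Wen and S. Jin. PAC-Bayesian adversarially robust generalization for message passing graph neural networks: a sensitivity analysis. arXiv:2606.06293, 2026.
- A. Madry, A. Makelov, L. Schmidt, D. Tsipras and A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.
- A. Maurer. A vector-contraction inequality for Rademacher complexities. *ALT*, 2016.
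- M. Mohri, A. Rostamizadeh and A. Talwalkar. *Foundations of Machine Learning*, 2nd edition. MIT Press, 2018.
- B. Neyshabur, S. Bhojanapalli and N. Srebro. A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks. *ICLR*, 2018.
- A. Pajor and N. Tomczak-Jaegermann. Subspaces of small codimension of finite-dimensional Banach spaces. *Proceedings of the AMS* 97, 1986.
- O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890, 2026.
- C. Wei and T. Ma. Improved sample complexities for deep networks and robust classification via an all-layer margin. arXiv:1910.04284, 2019.
- J. Xiao, R. Sun and Z.-Q. Luo. PAC-Bayesian spectrally-normalized bounds for adversarially robust generalization. *NeurIPS*, 2023. arXiv:2310.06182.
- J. Xiao, R. Sun, Q. Long and W. J. Su. Bridging the gap: Rademacher complexity in robust and standard generalization. *COLT*, 2024.
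- X. Yi, G. Jin, X. Huang and S. Jin. Towards a unified PAC-Bayesian framework for norm-based generalization bounds. arXiv:2601.08100, 2026.
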